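# DISTRIBUTED PROXIMAL CUTTING-PLANE METHOD WITH LINEAR CONVERGENCE IN FIXED DIMENSION FOR CONVEX OPTIMIZATION WITH INEQUALITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that minimize a sum of private convex functions on $\mathbb R^d$ under common convex inequality constraints. The average of the functions has an $L$-Lipschitz gradient, and the time-varying, doubly stochastic network mixes in $\tau$ rounds. Li, Wu, Wu, Long and Wang obtained an error of order $\mathcal K^{-1/2}$ after $\mathcal K$ communication rounds, and accelerated consensus methods reach $\mathcal K^{-2}$. We give a deterministic method, with messages of $d+2$ numbers, whose error after a logarithmic start-up is
$$O\big(NLR^2\tau^2\mathcal K^{-2}e^{-c_0\mathcal K/(\tau d)}\big).$$
Here $R$ bounds the initial distance to a solution and $c_0>0$ is an absolute constant. Convergence is therefore linear in every fixed dimension, without strong convexity or an error bound. The number of function and gradient evaluations is optimal among deterministic methods, up to a constant factor, for all $N$ and $d$. The agents must know $L$, $R$, $\tau$ and a bound on the spread of their initial gradients. Local computation, which includes moments of log-concave densities, is not counted.

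2020 *Mathematics subject classification*: 90C25.

*Keywords and phrases*: distributed algorithm, cutting-plane method, exact penalty, time-varying network, linear convergence.

## 1. Introduction

In networked estimation, control and learning, a single decision often depends on data held by many agents. When links appear and disappear, routing these data to one place is difficult. Consensus methods avoid routing by letting each agent average short messages with its current neighbours. Their main cost is the number of communication rounds.

Nedić and Ozdaglar [14] analysed such a method for general convex objectives. Li et al. [11] treated smooth objectives with common inequality constraints by combining an exact penalty, proximal-gradient steps and multi-step consensus. Their main theorem [11, Theorem 4.5] gives an error $O(1/k)$ after $k$ gradient steps and $O(1/\sqrt{\mathcal K})$ after $\mathcal K$ rounds. With momentum, Chen and Ozdaglar [5] obtained $O(1/k^2)$ for composite problems, using $O(k\log k)$ rounds. Li and Lin [10] reached $O(1/\mathcal K^2)$ for unconstrained problems on time-varying graphs, and this order cannot be improved by their class of methods when the dimension is unrestricted. Linear rates are known under additional curvature, such as strong convexity [9, 13, 19].

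In a fixed dimension $d$, however, a single processor can converge linearly on every convex problem by using cutting planes [15]. Bubeck and Lee [3] combined this idea with first-order methods. A recent preprint [21] determines the single-processor complexity of unconstrained smooth minimization in all dimensions: it is of order $d\log(1+\sqrt{LR^2/\epsilon}/d)$. Cutting planes have also been used between two processors [17] and, with asymptotic guarantees, on networks [4].

Such a rate transfers to a network if averages can be computed exactly, for instance along a reliable spanning tree. Consensus gives only approximate averages. Computing each one to the final accuracy costs a further factor $\log(1/\epsilon)$, which turns the linear rate into one of the form $\exp(-c\sqrt{\mathcal K})$.

In this paper, we show that consensus of *constant* accuracy suffices. Under the assumptions of [11], and under weaker ones, we obtain the error bound
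$$O\Big(\frac{NLR^2\tau^2}{\mathcal K^2}\exp\Big(-\frac{c_0\mathcal K}{\tau d}\Big)\Big)\tag{1.1}$$
after a logarithmic start-up (Theorem 4.8). This is the accelerated rate multiplied by an exponential factor. To our knowledge, no linear rate in the number of rounds was previously known for consensus methods on this class of problems. Only the average objective has to be $L$-smooth, and gradients need not be bounded. If projection replaces the penalty, the output is feasible and Slater's condition is unnecessary.

Two observations lead to (1.1). First, if the agents track whole affine minorants with a fixed damping, then every agent's inexact average is a valid minorant of the global objective. The consensus error is bounded pointwise by the gap of that minorant, so no norm or condition number enters. Second, these minorants tighten only gradually, but an accept-or-reject rule keeps the total number of tightening steps proportional to the progress made.

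The other ingredients are borrowed. The tracking recursion is dynamic average consensus [13, 20]. The proximal step and the extrapolation follow Nesterov [16], with inexact models as in [6]. We localize the solution by a centre-of-gravity method [1, 15] with Gaussian weights [2], analysed through relative entropy as for exponential weights [18].

The result concerns communication and oracle complexity. Unlike the method of [11], ours needs function values, a common starting point, known bounds on several problem parameters, and exact means and variances of explicit log-concave densities. Its absolute constants are large.

Section 2 collects the tools. Section 3 states the problem and the algorithm, and Section 4 proves the rate. Section 5 gives a matching lower bound on evaluations, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notation and definitions

Norms are Euclidean, $t_+=\max\{t,0\}$ and $\log^+t=\log\max\{t,1\}$. Inequalities between functions hold at every point of $\mathbb R^d$. An affine function $C$ is stored as $d+1$ numbers, and $\nabla C$ is its slope. A bar denotes an average over the agents. From now on, $O(\cdot)$ hides only absolute constants.

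For a closed proper convex function $h$ and $\alpha>0$, let $\operatorname{Prox}_h^\alpha\{x\}$ be the minimizer of $h(u)+\frac\alpha2\|u-x\|^2$. The minimum value, as a function of $x$, is the Moreau envelope $h^\alpha$. It is convex and has the $\alpha$-Lipschitz gradient $\alpha(x-\operatorname{Prox}_h^\alpha\{x\})$. If $h$ is $M$-Lipschitz, then $\|\nabla h^\alpha\|\le M$ and $h-M^2/(2\alpha)\le h^\alpha\le h$.

A nonnegative function $v$ with an $\alpha$-Lipschitz gradient satisfies $\|\nabla v\|^2\le2\alpha v$. The quadratic upper bound and Young's inequality then give
$$v(u)\le2v(y)+\alpha\|u-y\|^2\qquad(u,y\in\mathbb R^d).\tag{2.1}$$

### 2.2. Reweighting log-concave measures

For a probability measure $\mu$ and a function $q$, let $\mu_q$ be the probability measure proportional to $e^{-q}\mu$. Our measures start as Gaussians and every $q$ is convex and piecewise affine. They therefore remain log-concave, and all expectations below are finite. The relative entropy satisfies
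$$\mathrm{KL}(\nu\|\mu_q)=\mathrm{KL}(\nu\|\mu)+\mathbb E_\nu q+\log\mathbb E_\mu e^{-q}.\tag{2.2}$$

**Proposition 2.1** [12, Section 5]. *Let $\mu$ have a log-concave density, and let $Y$ be an affine function with mean $0$ and variance $1$ under $\mu$. Then $\mu(Y\ge0)\ge1/e$, the density of $Y$ is at most $1$, and $\mu(|Y|>t)\le e^{1-t}$ for $t\ge1$.*

**Lemma 2.2.** *Let $\mu$ and $Y$ be as in Proposition 2.1.*

(i) *If $q=(8Y-1)_+$, then $1/e\le\mathbb E_\mu e^{-q}\le e^{-1/16}$.*

(ii) *If $q=aY$ with $0\le a\le1/2$, then $\mathbb E_\mu e^{-q}\le2\sqrt e$ and $\mathbb E_{\mu_q}Y^2\le49$.*

*Proof.* (i) We have $q=0$ on $\{Y\le0\}$, a set of measure at least $1/e$. We have $q\ge1$ on $\{Y\ge1/4\}$, a set of measure at least $1/e-1/4$. Finally, $(1-1/e)(1/e-1/4)>1/16$.

(ii) The variable $|Y|$ is stochastically dominated by $1+Z$, where $Z$ is exponential with mean $1$. Hence $\mathbb E_\mu e^{|Y|/2}\le2\sqrt e$ and $\mathbb E_\mu Y^2e^{|Y|/2}\le26\sqrt e<49$. The normalizing constant $\mathbb E_\mu e^{-aY}$ is at least $1$ by Jensen's inequality. □

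## 3. Problem and algorithm

### 3.1. Problem

The agents $1,\dots,N$ wish to solve
$$\min_{x\in\mathbb R^d}F(x)=\sum_{i=1}^Nf_i(x)\quad\text{such that}\quad g_s(x)\le0,\quad s=1,\dots,p.\tag{3.1}$$
Only agent $i$ knows $f_i$, while all agents know the convex functions $g_s:\mathbb R^d\to\mathbb R$. An *evaluation* by agent $i$ returns $f_i$ and $\nabla f_i$ at one point. Put $f=F/N$.

**Assumption 3.1.** *The agents know a common point $x^0$ and numbers $L>0$, $\zeta\ge0$ such that:*

(a) *each $f_i:\mathbb R^d\to\mathbb R$ is convex and differentiable, and $\nabla f$ is $L$-Lipschitz;*

(b) $N^{-1}\sum_i\|\nabla f_i(x^0)-\nabla f(x^0)\|\le\zeta$.

In [11], each $\nabla f_i$ is $L$-Lipschitz and bounded by $M_f$, so one may take $\zeta=2M_f$.

### 3.2. Composite reformulation

We solve (3.1) through the problem
$$\min_{x\in\mathbb R^d}f(x)+h(x).\tag{3.2}$$
There are two natural choices of $h$. The first is $h=cP/N$, where $P=\max\{0,g_1,\dots,g_p\}$ and $c>0$. Then $N(f+h)$ is the penalized objective $F_c=F+cP$ of [11]. The second is the indicator function of the feasible set, whose proximal operator is the projection.

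**Assumption 3.2.** *The function $h$ is closed, proper and convex, and all agents can compute its values and its proximal operator. Problem (3.2) has a solution $x^*$ with $\|x^*-x^0\|\le R$, where $R>0$ is known.*

### 3.3. Choice of parameters

The algorithm takes an integer $T\ge1$ as input. Define
$$\varepsilon_T=\frac{LR^2}{T^2}e^{-T/(5d)},\qquad\hat L=2L,\qquad r^2=\frac{R^2}{2^{16}\,Te^{T/d}},$$
$$A_k=\frac{T(k+10)^2e^{k/(5d)}}{\hat LR^2},\qquad\theta_k=\frac{A_{k+1}}{A_k}-1\qquad(k\ge0).$$
The sequence $\theta_k$ is positive and decreasing, and $\theta_0\le1.21e^{1/5}-1<1/2$. Hence $\theta_k\le\frac32\log(1+\theta_k)$, so
$$(k+10)\theta_k\le\frac32\Big(2+\frac{k+10}{5d}\Big)\le6e^{k/(20d)}.$$
It follows that
$$\hat LA_k\theta_k^2r^2\le36\cdot2^{-16}\qquad(0\le k\le T).\tag{3.3}$$

The agents work with the slightly regularized functions
$$\psi_i(u)=f_i(u)-f_i(x^0)+\frac{\varepsilon_T}{2R^2}\|u-x^0\|^2,\qquad\psi=\frac1N\sum_i\psi_i,\qquad\varphi=\psi+h.$$
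The gradient of $\psi$ is $\hat L$-Lipschitz. Let $\tilde x$ be the minimizer of $\varphi$ and let $\varphi_*=\varphi(\tilde x)$. From $\varphi(\tilde x)\le\varphi(x^*)$ we obtain $\|\tilde x-x^0\|\le R$ and
$$(f+h)(x)-(f+h)(x^*)\le\varphi(x)-\varphi_*+\varepsilon_T/2.\tag{3.4}$$

### 3.4. Distributed proximal cutting-plane algorithm

In round $t$, agent $i$ receives the message of each agent $j$ with $W_{ij}(t)>0$, and it knows the weights $W_{ij}(t)$.

**Assumption 3.3.** *The matrices $W(t)$ are nonnegative and doubly stochastic. The agents know an integer $\tau\ge1$ such that every product $\Phi=W(t+\tau-1)\cdots W(t)$ satisfies $|\Phi_{ij}-1/N|\le1/(2N)$ for all $i,j$.*

The network hypotheses of [11] give $|[W(t)\cdots W(s)]_{ij}-1/N|\le\Gamma\gamma^{t-s}$, with explicit $\Gamma$ and $\gamma<1$ (see [14] and [11, Proposition 3.4]). They therefore imply Assumption 3.3 with
$$\tau=1+\lceil\log(2N\Gamma)/(1-\gamma)\rceil.\tag{3.5}$$
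Assumption 3.3 does not require any particular link to recur.

We use the network in two ways.

*Averaging.* Let $J$ be the matrix with all entries $1/N$. Doubly stochastic matrices satisfy $\Phi\Phi'-J=(\Phi-J)(\Phi'-J)$. Thus $m\tau$ rounds of weighted averaging apply a doubly stochastic matrix $\Phi$ with
$$|\Phi_{ij}-1/N|\le2^{-m}/N.\tag{3.6}$$

*Agreement.* For $\tau$ rounds, each agent keeps and forwards the lexicographically largest vector that it has seen. All entries of a product of $\tau$ matrices are positive, so all agents finish with the same vector.

Agent $i$ stores two affine functions: a local minorant $a_i$ and an estimate $s_i$ of $\bar a$. We call $(a_i,s_i)_{i=1}^N$ the *family*. The following procedure proposes a new family without overwriting the current one.

---

**Procedure Query$(y)$**, for a point $y$ common to all agents

1. *Local update.* Put $\ell_i(u)=\psi_i(y)+\langle\nabla\psi_i(y),u-y\rangle$ and $a_i'=\lambda a_i+(1-\lambda)\ell_i$, where $\lambda=1/80$.

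2. *Consensus update.* Average for $8\tau$ rounds to obtain
$$s_i'=\sum_j\Phi_{ij}(s_j+a_j'-a_j),\qquad\delta_i=2\sum_j\Phi_{ij}\big(\psi_j(y)-a_j'(y)\big).$$
Agree on one of the pairs $(s_i',\delta_i)$ and call it $(S,\delta)$.

3. *Proximal step.* Put
$$x^+=\operatorname{Prox}_h^{5\hat L}\{y-\nabla S/(5\hat L)\},$$
$$C'(u)=S(x^+)+h(x^+)+5\hat L\langle y-x^+,u-x^+\rangle,$$
$$U^+=C'(x^+)+2\delta+\hat L\|x^+-y\|^2.$$

---

A query costs each agent one evaluation and one proximal step. It takes $9\tau$ rounds, with messages of $d+2$ numbers.

All agents also keep identical copies of an index $k$, a point $x$, an upper bound $U$ on $\varphi(x)$, an affine minorant $C$ of $\varphi$ and a log-concave measure $\mu$. Given these, write
$$A=A_k,\qquad\theta=\theta_k,\qquad z=\text{mean of }\mu,\qquad y=(1-\theta)x+\theta z.$$
The *slack*, *width* and *size* of an affine function $H$ are
$$\sigma(H)=U-H(y)+\frac{\|\nabla H\|^2}{10\hat L},\qquad w(H)=\theta\sqrt{\operatorname{Var}_\mu H},\qquad b(H)=\max\Big\{\sigma(H),\frac{w(H)}8\Big\}.$$

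---

**Algorithm 1** for problem (3.2)

*Initialization.* Put $a_i(u)=\langle\nabla f_i(x^0),u-x^0\rangle-\varepsilon_T/2$. Obtain the $s_i$ by averaging the $a_i$ for $m_0\tau$ rounds, where $m_0=\lceil\log_2(2+2\zeta R/\varepsilon_T)\rceil$. Call Query$(x^0)$, adopt the new family and set
$$(x,U,C)=(x^+,U^+,C'),\qquad\mu=\mathcal N\big(x^0,(r^2+R^2/d)I\big),\qquad k=0.$$

*Iteration.* While $k<T$, compute $b=b(C)$ and perform one step, chosen as follows.

- **(I)** If $Ab\le1/16$, replace $\mu$ by $\mu_q$ with $q(u)=A\theta\langle\nabla C,u-z\rangle$, and increase $k$ by one.

If $Ab>1/16$, call Query$(y)$ and apply the first rule that fits.

- **(II)** If $\sigma(C')>3b/4$, replace $(x,U)$ by $(x^+,U^+)$.
- **(III)** If $b(C')\le3b/4$, replace $C$ by $C'$ and adopt the new family.
- **(IV)** Otherwise, replace $\mu$ by $\mu_q$ with $q(u)=\big(8\theta\langle\nabla C',u-z\rangle/w(C')-1\big)_+$.

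*Output.* The final point $x$.

---

Steps (II) and (IV) discard the new family. This prevents one steep minorant from undoing the tightening achieved earlier.

## 4. Main results

Assumptions 3.1–3.3 are in force unless stated otherwise. Call a family *admissible* if
$$\bar s=\bar a,\qquad a_i\le\psi_i\quad\text{and}\quad|s_i-\bar a|\le\tfrac12(\psi-\bar a)\quad\text{for all }i.$$
An admissible family satisfies
$$0\le\tfrac12(\psi-\bar a)\le\psi-s_i\le\tfrac32(\psi-\bar a).\tag{4.1}$$
In particular, every $s_i$ is a global minorant of $\psi$. We first show that this property survives inexact averaging.

**Proposition 4.1.** *The initial family is admissible. If Query$(y)$ is applied to an admissible family, then the new family is admissible and*
$$(\psi-S)(y)\le\delta\le\tfrac1{16}(\psi-s_j)(y)\quad\text{for every }j.\tag{4.2}$$

*Proof.* Double stochasticity preserves averages, so $\bar s=\bar a$ and $\bar s'=\bar a'$. Convexity gives $a_i\le\psi_i$ and $a_i'\le\psi_i$.

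For the initial family,
$$(\psi-\bar a)(u)\ge\frac{\varepsilon_T}2+\frac{\varepsilon_T}{2R^2}\|u-x^0\|^2\ge\frac{\varepsilon_T}R\|u-x^0\|.$$
By (3.6), $|s_i-\bar a|(u)\le2^{-m_0}\zeta\|u-x^0\|$, which is at most half of this quantity.

Now consider a query, and put $\kappa=2^{-8}$. The rows of $\Phi-J$ sum to zero, so
$$s_i'-\bar a'=\sum_j(\Phi_{ij}-1/N)\big(s_j-\bar a+(1-\lambda)(\ell_j-a_j)\big).$$
Both $\ell_j$ and $a_j$ lie below $\psi_j$, and hence $|\ell_j-a_j|\le(\psi_j-a_j)+(\psi_j-\ell_j)$. Using (3.6) and $\kappa\le\lambda/3$, we obtain
$$\begin{aligned}|s_i'-\bar a'|&\le\kappa\big[\tfrac32(\psi-\bar a)+(1-\lambda)(\psi-\bar\ell)\big]\\&\le\tfrac12\big[\lambda(\psi-\bar a)+(1-\lambda)(\psi-\bar\ell)\big]=\tfrac12(\psi-\bar a').\end{aligned}$$
Thus the new family is admissible.

Let $\Delta=(\psi-\bar a')(y)$. Since $\bar\ell(y)=\psi(y)$, we have $\Delta=\lambda(\psi-\bar a)(y)$. The terms averaged in $\delta_i$ are nonnegative, so (3.6) gives $\frac32\Delta\le\delta\le\frac52\Delta$. By (4.1) for the new family, $(\psi-S)(y)\le\frac32\Delta$. By (4.1) for the old family, $\frac52\Delta\le5\lambda(\psi-s_j)(y)$. This proves (4.2). □

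**Proposition 4.2.** *If Query$(y)$ is applied to an admissible family, then $C'\le S+h\le\varphi$ and $\varphi(x^+)\le U^+$. If also $C\le s_j+h$ for some $j$, then $D=U^+-C(x^+)$ is nonnegative and*
$$\sigma(C')\le\tfrac12\sigma(C)+\tfrac12(U-U^+)-\tfrac14D.\tag{4.3}$$

*Proof.* Let $t=\|x^+-y\|$. Optimality in the proximal step gives $5\hat L(y-x^+)\in\partial(S+h)(x^+)$, so $C'\le S+h$. By (4.1), $\psi-S\ge0$. Then (2.1) and (4.2) give $(\psi-S)(x^+)\le2\delta+\hat Lt^2$, which is the inequality $\varphi(x^+)\le U^+$.

Next, $D\ge(\psi-s_j)(x^+)\ge0$. Applying (2.1) to $\psi-s_j$ gives $(\psi-s_j)(y)\le2D+\hat Lt^2$. By (4.2), $2\delta\le D/4+\hat Lt^2/8$. Since $C'(y)=C'(x^+)+5\hat Lt^2$ and $\|\nabla C'\|=5\hat Lt$,
$$\sigma(C')=U-U^++2\delta-\tfrac32\hat Lt^2\le U-U^++\tfrac14D-\tfrac54\hat Lt^2.$$
On the other hand, $\|\nabla C\|t\le\|\nabla C\|^2/(10\hat L)+\frac52\hat Lt^2$, so
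$$\sigma(C)\ge U-C(x^+)-\tfrac52\hat Lt^2=U-U^++D-\tfrac52\hat Lt^2.$$
Subtracting half of the second inequality from the first proves (4.3). □

By induction, the following hold throughout the iteration: the family is admissible, $C\le s_j+h\le\varphi$ for some $j$, and $U\ge\varphi(x)\ge\varphi_*$. The next lemma describes what a minorant reveals about $\tilde x$.

**Lemma 4.3.** *For every affine function $H\le\varphi$,*
$$\theta\langle\nabla H,\tilde x-z\rangle+\theta(U-\varphi_*)\le\sigma(H)-E(H),\tag{4.4}$$
*where*
$$E(H)=(1-\theta)(U-H(x))+\frac{\|\nabla H\|^2}{10\hat L}\ge\frac{\|\nabla H\|^2}{10\hat L}.$$

*Proof.* We have $\langle\nabla H,\tilde x-z\rangle\le\varphi_*-H(z)$ and $\theta H(z)=H(y)-(1-\theta)H(x)$. Substituting the definition of $\sigma(H)$ gives (4.4). The last inequality follows from $H(x)\le\varphi(x)\le U$. □

Let $\nu=\mathcal N(\tilde x,r^2I)$. We measure progress by the nonnegative potential
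$$\Xi=A(U-\varphi_*)+\mathrm{KL}(\nu\|\mu)+\frac\Lambda{128},\qquad\Lambda=\log^+\big(32A\,b(C)\big).$$

**Lemma 4.4.** *Step (I) increases $\Xi$ by at most $2$. Each of steps (II)–(IV) decreases $\Xi$ by at least $1/512$.*

*Proof.* The subscript "new" denotes values after the step.

*Step (I).* Write $E=E(C)$ and $w=w(C)$. We have $Aw\le8Ab\le1/2$. If $\nabla C\ne0$, Lemma 2.2(ii) applies with $Y(u)=\theta\langle\nabla C,u-z\rangle/w$ and $a=Aw$. Since $\theta_{k+1}\le\theta$, it gives
$$\mathbb E_\mu e^{-q}\le2\sqrt e,\qquad\theta|\langle\nabla C,z_{\rm new}-z\rangle|\le7w,\qquad w_{\rm new}\le7w.$$
These bounds are trivial if $\nabla C=0$. Now $A_{\rm new}=(1+\theta)A$. By (2.2) and (4.4), the first two terms of $\Xi$ increase by at most
$$A\theta(U-\varphi_*)+A\theta\langle\nabla C,\tilde x-z\rangle+\log(2\sqrt e)\le\tfrac1{16}+\log(2\sqrt e)-AE.$$

Put $\rho=\theta_{k+1}/\theta\in(0,1]$. Then $y_{\rm new}=(1-\rho)x+\rho y+\rho\theta(z_{\rm new}-z)$, so
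$$\sigma_{\rm new}=\rho\,\sigma(C)+(1-\rho)\Big(U-C(x)+\frac{\|\nabla C\|^2}{10\hat L}\Big)-\rho\theta\langle\nabla C,z_{\rm new}-z\rangle.$$
As $\theta\le1/2$, this is at most $b+2E+7w$. Hence $b_{\rm new}\le57b+2E$, and
$$32A_{\rm new}b_{\rm new}\le171+96AE\le171(1+AE).$$
Thus $\Lambda_{\rm new}\le6+AE$. The total increase of $\Xi$ is at most $\frac1{16}+\log(2\sqrt e)+\frac6{128}<2$.

In the remaining steps $Ab>1/16$, so $\Lambda=\log(32Ab)>\log2$.

*Step (II).* From $\sigma(C')>3b/4$, $\sigma(C)\le b$ and (4.3), we get
$$2(U-U^+)>b+D.\tag{4.5}$$
The width of $C$ does not change. Since $C(x)-C(x^+)\le U-U^++D$, its new slack is
$$\sigma(C)-(U-U^+)+(1-\theta)\big(C(x)-C(x^+)\big)\le b+D.$$
Therefore $\Lambda$ increases by at most $\log(1+D/b)\le16AD\le32A(U-U^+)$. It follows that $\Xi$ decreases by at least $\frac34A(U-U^+)$, which exceeds $3/128$ by (4.5).

*Step (III).* Only $\Lambda$ changes. It decreases by at least $\log(4/3)>1/4$.

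*Step (IV).* Write $G=\nabla C'$ and $w'=w(C')$. Rules (II) and (III) did not apply, so
$$\sigma(C')\le3b/4<w'/8.$$
In particular, $G\ne0$ and $w'>6b>3/(8A)$. Let $Y(u)=\theta\langle G,u-z\rangle/w'$, so that $q=(8Y-1)_+$. Lemma 4.3 gives
$$8Y(\tilde x)-1\le-\beta,\qquad\beta=\frac{4\|G\|^2}{5\hat Lw'}.$$
Under $\nu$, the variable $8(Y-Y(\tilde x))$ has mean zero and variance $64\theta^2r^2\|G\|^2/w'^2$. Using $(t-\beta)_+\le t^2/(4\beta)$ and (3.3), we obtain
$$\mathbb E_\nu q\le\frac{20\hat L\theta^2r^2}{w'}\le\frac{160}3\hat LA\theta^2r^2\le\frac{1920}{2^{16}}<\frac1{32}.$$
By (2.2) and Lemma 2.2(i), the relative entropy decreases by at least $1/32$.

The same lemma gives $\mu_q\le e\mu$. For the retained minorant $C$, the second moment of $u\mapsto\theta\langle\nabla C,u-z\rangle$ under $\mu_q$ is therefore at most $4w(C)^2$. Its width at most doubles, and its slack increases by at most $2w(C)\le16b$. Hence $b_{\rm new}\le17b$, and $\Lambda$ increases by less than $3$. In total, $\Xi$ decreases by at least $1/32-3/128=1/128$. □

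**Lemma 4.5.** *The initial value $\Xi_0$ of the potential is $O(T)$.*

*Proof.* In the first query, $(\psi-s_j)(x^0)=\varepsilon_T/2$. Thus (4.2) gives $2\delta\le\varepsilon_T/16\le\hat LR^2/32$. Let $t=\|x-x^0\|$, and recall that $\nabla C=5\hat L(x^0-x)$. From $C(\tilde x)\le\varphi_*$ we obtain
$$0\le U-\varphi_*\le2\delta+\hat Lt^2+\langle\nabla C,x-\tilde x\rangle\le\hat L\big(R^2/32+5Rt-4t^2\big).$$
Hence $t\le2R$ and $U-\varphi_*\le2\hat LR^2$.

The point $y$ lies between $x$ and $z=x^0$, so $C(y)\ge C(x)$. This gives $\sigma(C)\le2\delta+\frac72\hat Lt^2\le15\hat LR^2$. Also $w(C)\le5\hat LR\sqrt{r^2+R^2/d}\le8\hat LR^2$. Since $A_0=100T/(\hat LR^2)$, the first and third terms of $\Xi_0$ are $O(T)$.

Finally, the formula for the relative entropy of two Gaussians and $\|\tilde x-x^0\|\le R$ give
$$\mathrm{KL}(\nu\|\mu)\le\frac d2\log\Big(1+\frac{R^2}{dr^2}\Big)=\frac d2\log\Big(1+2^{16}\frac Tde^{T/d}\Big)\le\frac{1+2^{16}}2\,T.\qquad\square$$

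We can now establish the rate for the composite problem. Put $T_0=\lceil\log(2+\zeta/(LR))\rceil$.

**Theorem 4.6.** *Let Assumptions 3.1–3.3 hold, and let $T\ge1$. Algorithm 1 stops after $O(T)$ evaluations and proximal steps per agent and $O(\tau(T+T_0))$ communication rounds. Each message contains at most $d+2$ numbers. All agents return the same point $\hat x$, and*
$$(f+h)(\hat x)-(f+h)(x^*)=O\Big(\frac{LR^2}{T^2}\,e^{-T/(5d)}\Big).$$

*Proof.* Step (I) occurs at most $T$ times, and $\Xi\ge0$. By Lemmas 4.4 and 4.5, the other steps occur at most $512(\Xi_0+2T)=O(T)$ times. Hence the algorithm stops after $O(T)$ queries. Each query takes $9\tau$ rounds, and the initial averaging takes $m_0\tau=O(\tau(T+T_0))$ rounds.

At termination,
$$A_T(\varphi(\hat x)-\varphi_*)\le\Xi\le\Xi_0+2T=O(T).$$
Thus $\varphi(\hat x)-\varphi_*=O(\varepsilon_T)$, and (3.4) completes the proof. □

**Remark 4.7.** We have $Te^{T/(10d)}\ge10d(e^{T/(10d)}-1)$. An error $\epsilon\le LR^2$ in (3.2) is therefore reached with
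$$T=O\Big(d\log\Big(1+\frac1d\sqrt{\frac{LR^2}\epsilon}\Big)\Big).$$
This is always $O(\sqrt{LR^2/\epsilon})$, and for fixed $d$ it grows only like $\log(1/\epsilon)$.

To dispense with a preset horizon, run Algorithm 1 with $T=T_0,2T_0,4T_0,\dots$. Let $x^{(\mathcal K)}$ be the latest output available after $\mathcal K$ rounds. The following theorem strengthens [11, Theorems 4.5 and 4.8].

**Theorem 4.8.** *There are absolute constants $c_0,c_1>0$ with the following property. Let Assumptions 3.1–3.3 hold, let $\mathcal K\ge c_1\tau T_0$, and put*
$$\mathcal E(\mathcal K)=c_1\frac{NLR^2\tau^2}{\mathcal K^2}\exp\Big(-\frac{c_0\mathcal K}{\tau d}\Big).$$

(i) *If $h=cP/N$ with $c>0$, then $F_c(x^{(\mathcal K)})-\min F_c\le\mathcal E(\mathcal K)$.*

(ii) *If, in addition, (3.1) attains its optimal value $F^*$ and has a Lagrange multiplier $\lambda^*$ with $\|\lambda^*\|_1<c$, then*
$$F(x^{(\mathcal K)})-F^*\le\mathcal E(\mathcal K),\qquad\max_sg_s(x^{(\mathcal K)})\le\frac{\mathcal E(\mathcal K)}{c-\|\lambda^*\|_1}.$$

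(iii) *If $h$ is the indicator function of the feasible set, then $x^{(\mathcal K)}$ is feasible and $F(x^{(\mathcal K)})-F(x^*)\le\mathcal E(\mathcal K)$.*

*Proof.* By Theorem 4.6, a run with $T\ge T_0$ takes at most $c_2\tau T$ rounds, for an absolute constant $c_2$. So at least one run is complete when $\mathcal K\ge c_2\tau T_0$. If the last complete run has parameter $T$, the next one ends within $4c_2\tau T$ rounds in total. Hence $T>\mathcal K/(4c_2\tau)$. Multiplying the bound of Theorem 4.6 by $N$ proves (i) and (iii).

In case (ii), $F+\|\lambda^*\|_1P\ge F^*$, and so $F_c\ge F^*+(c-\|\lambda^*\|_1)P$. Thus $\min F_c=F^*$, and both inequalities follow from (i). □

For the networks of [11], $\tau$ is given by (3.5). In terms of the spectral network parameter $\chi$ of [10] (window length divided by spectral gap), one has $\tau=O(\chi\log(2N))$. When $d$ is so large that the exponential factor gives no gain, our round count can therefore exceed the unconstrained bound of [10] by a factor $\log(2N)$.

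Smoothness can be dropped if each agent can compute the proximal operator of its own function.

**Corollary 4.9.** *Let Assumptions 3.2 and 3.3 hold for a common point $x^0$. Suppose that each $f_i$ is convex and $M$-Lipschitz, with $M$ known, and that agent $i$ can compute its values and proximal operator. For $0<\epsilon\le MR$, the agents can solve (3.2) to within $3\epsilon$ in*
$$O\Big(\tau d\log\Big(1+\frac{MR}{d\epsilon}\Big)\Big)$$
*rounds, with messages of $d+2$ numbers.*

*Proof.* Replace $f_i$ by $f_i^\alpha+\epsilon\|\cdot-x^0\|^2/R^2$, where $\alpha=M^2/\epsilon$. Since $f_i-\epsilon/2\le f_i^\alpha\le f_i$, comparison with $x^*$ shows that the new minimizer lies within $2R$ of $x^0$. It also shows that an $\epsilon$-solution of the new problem solves (3.2) to within $3\epsilon$. Assumption 3.1 holds with $L=3M^2/\epsilon$ and $\zeta=2M$, so $T_0=O(1)$. Apply Theorem 4.6 and Remark 4.7. □

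For comparison, the dimension-free round complexity of nonsmooth problems on time-varying networks is proportional to $1/\epsilon$ [8].

## 5. A worst-case example

We now show that the number of evaluations in Theorem 4.6 has the right order for every $N$ and $d$. For one processor this order is known [21]. We include a short proof, which combines a resisting oracle [15] with local smoothing [7].

**Proposition 5.1.** *Fix $N,d\ge1$, $n\ge0$, $L,R>0$ and a network. Consider a deterministic method in which each agent makes at most $n$ evaluations, with no limit on communication. There is an instance satisfying Assumptions 3.1 and 3.2, with $h=0$ and $\zeta=2LR$, on which its output $\hat x$ satisfies*
$$f(\hat x)-\min f\ge\frac{LR^2}{171(n+1)^2}\,128^{-n/d}.$$

*Proof.* Take $x^0=0$, $f_1=Nf$ and $f_i=0$ for $i>1$. The method then learns about $f$ only at the $n$ evaluation points of agent 1. Treat $\hat x$ as one further point. Put $k=\min\{n+1,d\}$ and $m=\lfloor n/d\rfloor$. Add dummy points so that there are $k(m+1)$ in all, and divide them in order into levels $l=0,\dots,m$ of $k$ points each. Set
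$$\omega_l=\frac{3R}{4\sqrt k}4^{-l},\qquad\rho=\frac{\omega_m}{12k},\qquad M_l=\frac{L\rho}2\,8^{-l}.$$

We construct centres $v_0=0,v_1,\dots,v_{m+1}$, supported on the first $k$ coordinates. Let $x$ be the $i$th point of level $l$. Among the coordinates $j\le k$ not yet used in this level, choose one that maximizes $|x(j)-v_l(j)|$. Set $v_{l+1}(j)=v_l(j)\pm\omega_l$, with the sign for which
$$|x(j)-v_{l+1}(j)|=|x(j)-v_l(j)|+\omega_l.$$
Create the convex piece
$$\pi_{l,i}(u)=M_l\Big(|u(j)-v_{l+1}(j)|-\Big(1+\frac ik\Big)\frac{\omega_l}3\Big),$$
which satisfies $\pi_{l,i}(x)\ge M_l\omega_l/3$. Answer the evaluation at $x$ using the Moreau envelope, with parameter $L$, of the maximum of $0$ and the pieces created so far. Let $\pi$ be the final maximum and let $f=\pi^L$.

We check that each answer agrees with $f$. At the point $x$ above, every later piece of level $l$ is at most $\pi_{l,i}(x)-M_l\omega_l/(3k)$, by the choice of $j$. The number
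$$\Delta=\max_{j'\le k}|x(j')-v_{l+1}(j')|\ge\omega_l$$
is attained at a coordinate already used in this level. So some existing piece of level $l$ is at least $M_l\Delta/3$ at $x$. All later centres are within $\omega_l/3$ of $v_{l+1}$ in each coordinate. Hence every piece of a later level is at most $(M_l/8)(\Delta+\omega_l/3)\le M_l\Delta/6$ at $x$.

Thus, at $x$, each later piece lies at least $M_l\omega_l/(6k)$ below an existing piece of level $l$. These pieces are all $M_l$-Lipschitz, so later pieces do not change the maximum within distance $\rho$ of $x$. The proximal point of the partial maximum lies within $M_0/L=\rho/2$ of $x$. By convexity it is also the proximal point of $\pi$. The answers are therefore $f(x)$ and $\nabla f(x)$, and
$$f(x)\ge M_l\Big(\frac{\omega_l}3-\frac\rho2\Big)\ge\frac{M_m\omega_m}4=\frac{9LR^2}{1536k^2}\,128^{-m}.$$
This holds in particular for $x=\hat x$.

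Every piece is nonpositive at $v_{m+1}$, so $f(v_{m+1})=\min f=0$. Moreover, $\|v_{m+1}\|\le\frac43\omega_0\sqrt k=R$. Finally, $\|\nabla f(0)\|\le LR$, which gives Assumption 3.1(b) with $\zeta=2LR$. □

If each $\nabla f_i$ is required to be $L$-Lipschitz, as in [11], the same example applies with $L/N$ in place of $L$. The exponent remains of order $n/d$.

## 6. Conclusion

For smooth convex optimization with common inequality constraints over time-varying networks, the rate $\mathcal K^{-1/2}$ of [11] improves to $\mathcal K^{-2}e^{-c_0\mathcal K/(\tau d)}$, with messages of $d+2$ numbers. The improvement rests on the fact that damped tracking of affine minorants produces valid cuts from consensus of constant accuracy. The number of evaluations is optimal in order, among deterministic methods, for every $N$ and $d$. We have not proved a matching lower bound on communication rounds, and we have not bounded the arithmetic cost of the local moment computations.
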